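\documentclass[aps,prl,reprint,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\off}{_{\mathrm{off}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Self-avoiding paths give a matrix square-root law for the entropy production rate of random networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chotibut, Gudowska-Nowak and Nowak derived the square-root law $\phi_*(g)=1-\sqrt{1-g^2}$ for the entropy production rate (EPR) per node of Ornstein--Uhlenbeck dynamics on random networks. Their theorem concerns the mean of a truncated walk series. We determine the complete EPR of individual samples to leading order, for dense and sparse networks with unequal variances, unequal relaxation rates and reciprocal correlations. We assume independent edge pairs, subcritical couplings with bounded total cycle weight, a weak tail condition, and a stability margin. Only second moments of the couplings and of their reciprocal products are used. Without reciprocal correlations the EPR is $\one\T(\Lambda-\sqrt{\Lambda^2-V})\one$, where $\Lambda$ contains the rates and $V$ the variances. The margin assumption can be dropped for centered dense networks, and for stable sparse Erd\H{o}s--R\'enyi networks with centered atomless weights. For elliptic networks we obtain a two-parameter law and its sharp threshold. The convergence is in probability, and it can fail in mean: for sparse Gaussian networks the mean EPR over contractive samples is infinite at every size $N\ge6$.
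\end{abstract}
\maketitle

\paragraph{Introduction.}---A stable linear network driven by noise carries steady probability currents when its couplings are nonreciprocal. The entropy production rate (EPR) measures the dissipation that maintains them~\cite{Seifert,GL}. For a random interaction matrix $W\in\RR^{N\times N}$, one would like to predict the EPR from a few statistics of the couplings. With $g^2=\lim N^{-1}\EE\|W\|_F^2<1$, the same EPR per node,
\begin{equation}\label{eq:phi}
\phi_*(g)=1-\sqrt{1-g^2}=\frac12\sum_{n\ge1}\alpha_ng^{2n},\qquad \alpha_n=\frac{4^{1-n}}{n}\binom{2n-2}{n-1},
\end{equation}
has been found for the directed chain~\cite{GL} and for the Ginibre ensemble~\cite{FGNT}.

Chotibut, Gudowska-Nowak and Nowak~\cite{CGN} explained this coincidence by expanding the EPR in directed walks. Their Theorem~4 assumes the \emph{matched-walk moment condition}
\begin{equation}\label{eq:mw}
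N^{-1}\EE\Tr[W^r(W\T)^\ell]\to\delta_{r\ell}\,g^{2r},\qquad N^{-1}\EE\Tr W^s\to0\qquad(r,\ell\ge1,\ s\ge2).
\end{equation}
It states that the mean per node of the series, cut at a fixed walk length, tends to $\phi_*(g)$ when first $N$ and then the cutoff go to infinity. The physical EPR requires the opposite order of limits. For sparse recurrent networks it was tested there only numerically, on \emph{contractive} samples, those with spectral radius $\rho(W)<1$. Elliptic networks were treated to order $g^2$, and unequal timescales, sign constraints and block structure were proposed for further study.

The closest rigorous results that need no cutoff are those of Erd\H{o}s, Kr\"uger and Renfrew~\cite{EKR1,EKR2}. They compute $N^{-1}\Tr f(W)h(W^*)$ for analytic $f,h$, allowing variance profiles and reciprocal correlations. They assume $\EE|W_{ij}|^p=O(N^{-p/2})$ for every $p$ and a uniformly primitive profile, which excludes sparse, heavy-tailed and acyclic networks. The self-consistent equation~\eqref{eq:m} and the kernel in~\eqref{eq:Psi} below are theirs, and on their class our formula can also be derived from their theorems. Eigenvalue results are available under much weaker assumptions~\cite{BCG,Coste,HL,CZ,HS}, but eigenvalues do not determine the EPR. Dynamical mean-field theory gives the EPR of dense Gaussian networks~\cite{PG}.

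This Letter has four main results. First, we find the complete EPR of a sample with a stability margin, up to $o(N)$ in probability, under the second-moment assumptions (A1)--(A3) below (Theorem~\ref{thm:main}). Without reciprocal correlations, the answer replaces the scalar square root in~\eqref{eq:phi} by a matrix square root.

Second, we remove the margin assumption for centered networks obeying a Lindeberg condition, and for sparse Erd\H{o}s--R\'enyi networks with centered atomless weights (Theorem~\ref{thm:margin}). This proves the square-root law, in probability, for the conditioned sparse ensemble simulated in Ref.~\cite{CGN}.

Third, for homogeneous networks with reciprocity $\tau$ we evaluate the law whenever $g(1+\tau)<1$. Beyond this threshold, for $\tau<1$, a sample is either unstable or has a diverging EPR per node (Theorem~\ref{thm:ell}).

Finally, we show why the results take this form (Theorem~\ref{thm:sharp}). In particular, condition~\eqref{eq:mw} alone does not imply the law, and the conditional mean EPR of the sparse Gaussian ensemble is infinite.

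The proofs rest on one identity: the sum over self-avoiding paths inverts the drift matrix up to an error whose Frobenius norm stays bounded as $N\to\infty$. Self-avoiding path matrices were used for community detection by Massouli\'e~\cite{Mas}, and with finite-variance noise by Ding, Hopkins and Steurer~\cite{DHS}. The idea of controlling a random analytic function through the orthogonality of its monomials comes from Bordenave, Chafa\"{\i} and Garc\'{\i}a-Zelada~\cite{BCG}.

\paragraph{Setup and exact path identity.}---We study the Ornstein--Uhlenbeck dynamics
\begin{equation}
\dot{\boldsymbol x}=-B\boldsymbol x+\boldsymbol\zeta(t),\qquad B=\Lambda-W,\qquad
\langle\boldsymbol\zeta(t)\boldsymbol\zeta(t')\T\rangle=2\Id\,\delta(t-t'),
\end{equation}
where $W_{ij}$ is the weight of the edge $j\to i$ and $\Lambda=\operatorname{diag}(\mu_i)$ is deterministic with $C^{-1}\le\mu_i\le C$. Throughout, $C$ denotes constants independent of $N$, $\|\cdot\|$ is the operator norm, and $\one$ is the all-ones vector. We write $o_{\PP}(a_N)$ for a quantity whose ratio to $a_N$ tends to zero in probability.

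The \emph{stability margin} is $\Delta:=\min\{\Re\lambda:\lambda\in\operatorname{spec}B\}$. If $\Delta>0$, the stationary covariance is $S=2\int_0^\infty e^{-Bt}e^{-B\T t}dt$ and the EPR is $\Phi=\Tr(BSB\T)-\Tr B$~\cite{GL,CGN}. With $R(z):=(z+B)^{-1}$, Plancherel's theorem gives
\begin{equation}\label{eq:freq}
\Phi+\Tr B=2\int_0^\infty\|Be^{-Bt}\|_F^2\,dt=\frac1\pi\int_\RR\|\Id-\ii\omega R(\ii\omega)\|_F^2\,d\omega .
\end{equation}

Let $W=X+M$. The real matrix $X$ has zero diagonal, and the pairs $(X_{ij},X_{ji})$, $i<j$, are independent and centered. The real matrix $M$ is independent of $X$; it can carry mean couplings and self-loops. All laws may depend on $N$. Put
\[
V_{ij}=\EE X_{ij}^2,\qquad T_{ij}=\EE X_{ij}X_{ji},\qquad Y_{ij}=X_{ij}X_{ji}-T_{ij}.
\]
We use three assumptions.
\begin{itemize}
\item[(A1)] \emph{Second moments.} $\max_i\sum_j(V_{ij}+|T_{ij}|)\le C$, $\ \sum_{i,j}\EE(X_{ij}X_{ji})^2\le C$, and $\EE\|M\|_F^2\le C$.
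\item[(A2)] \emph{No dominant nodes or edges.} For some $1\le b_N=N^{o(1)}$,
\[
\max_j\sum_iV_{ij}\le b_N,\qquad \max_i\sum_j\EE[X_{ij}^2;|X_{ij}|>b_N]\to0 .
\]
\item[(A3)] \emph{Subcriticality.} For some fixed $\kappa,\theta\in(0,1)$, the equations
\begin{equation}\label{eq:m}
\frac1{m_i(z)}=z+\mu_i-\sum_kT_{ik}m_k(z)
\end{equation}
have an analytic solution on $\Omega=\{\Re z>-\kappa\}\cup\{|z|>1/\kappa\}$ with $|m_i(z)|\le C/(1+|z|)$. On $\Omega$, the matrix $P_{ij}=|m_i|^2V_{ij}$ obeys
\begin{equation}\label{eq:sub}
\max_i(P^n\one)_i+\Tr P^n\le C\theta^n\qquad(n\ge1).
\end{equation}
\end{itemize}

If $T=0$, then $m_i=1/(z+\mu_i)$, and it suffices to check~\eqref{eq:sub} for $P=\Lambda^{-2}V$. Indeed, $|m_i|\le(1+C\kappa)/\mu_i$ on $\Omega$ for small $\kappa$. Call $X$ \emph{flat} if $V_{ij}\le C/N$ and $\EE(X_{ij}X_{ji})^2\le C/N^2$. For flat $X$, the bound~\eqref{eq:sub} follows from $\sup_{N,z}\rho(P)<1$; see Appendix~B. For $g<1$, the assumptions hold for the dense, sparse and layered ensembles of Ref.~\cite{CGN}. They also hold for fixed out-trees of maximal degree $N^{o(1)}$ with centered iid weights of variance $g^2$.

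A \emph{path} is a directed walk with distinct vertices, possibly of length zero. Its weight $w_z(\gamma)$ is the product of $m_v(z)$ over its vertices and of the entries of $X$ over its edges. Define
\begin{equation}\label{eq:G}
G_{ij}(z)=\sum_{\text{paths }\gamma:\,j\to i}w_z(\gamma),\qquad
E'_{ij}(z)=\sum_{\text{paths }\gamma:\,j\to i}w_z(\gamma)\sum_{k\in\gamma}T_{ik}m_k .
\end{equation}
In particular $G_{ii}=m_i$. A \emph{lasso} from $j$ to $i$ is a path $\gamma:j\to i$, its stem, followed by a loop $i\to k_1\to\dots\to k_q\to i$ through $q\ge1$ distinct vertices outside $\gamma$. Its weight is again the product over vertices and edges, except that for $q=1$ we replace $X_{ik_1}X_{k_1i}$ by $Y_{ik_1}$. Let $E^\circ_{ij}$ be the total weight of the lassos from $j$ to $i$.

Each term of $(XG)_{ij}$ is a path from $j$ followed by one step into $i$. If the path avoids $i$, the result is again a path, and these terms sum to $G_{ij}/m_i-\delta_{ij}$. Otherwise the result is a lasso, and these terms sum to $E^\circ_{ij}+G_{ij}\sum_kT_{ik}m_k-E'_{ij}$. By~\eqref{eq:m}, therefore,
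\begin{equation}\label{eq:id}
(z+B)\,G(z)=\Id-E(z),\qquad E:=E^\circ-E'+MG .
\end{equation}

\paragraph*{Main result 1.}---Distinct paths with the same starting point are uncorrelated, so second moments control $G$ at all lengths at once. The error $E$ need not be small, since a single short cycle can make it of order one. We show in the End Matter that its boundedness, together with a stability margin, still allows $R$ to be replaced by $G$ in~\eqref{eq:freq}. Write $|m|=\operatorname{diag}(|m_i|)$.

\begin{theorem}[Complete EPR and the matrix square-root law]\label{thm:main}
Assume \textup{(A1)--(A3)} and set
\begin{equation}\label{eq:Psi}
\Psi:=\Tr\Lambda-\frac1\pi\int_\RR\Big[N-\omega^2\,\one\T\big(|m(\ii\omega)|^{-2}-V\big)^{-1}\one\Big]d\omega .
\end{equation}
Then, for all $\delta,\eps>0$,
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\PP\big(\Delta\ge\delta,\ |\Phi-\Psi|>\eps N\big)=0 .
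\end{equation}
If $T=0$, then, with the principal matrix square root,
\begin{equation}\label{eq:sqrt}
\Psi=\one\T\big(\Lambda-\sqrt{\Lambda^2-V}\,\big)\one .
\end{equation}
\end{theorem}

For $\Lambda=\Id$ and $T=0$, Eq.~\eqref{eq:sqrt} reads $\Psi=\frac12\sum_n\alpha_n\one\T V^n\one$. It equals $N\phi_*(g)$ whenever all rows, or all columns, of $V$ sum to $g^2$. If $V$ is symmetric with mean row sum $g^2$, Jensen's inequality for its spectral measure in the vector $\one/\sqrt N$ gives $\Psi\ge N\phi_*(g)$, with equality only for constant row sums. Among such networks, heterogeneity always increases dissipation.

The matrix $M$ does not appear in $\Psi$. Sparse Erd\H{o}s--R\'enyi networks with sign constraints, whose mean couplings are $O(1/N)$, thus obey the same law on the event $\Delta\ge\delta$. Unequal noise strengths $\sigma_i\in[C^{-1},C]$ are covered too. Whitening maps $W_{ij}$ to $W_{ij}\sqrt{\sigma_j/\sigma_i}$ and preserves both the EPR and (A1)--(A3), so~\eqref{eq:sqrt} becomes $\sum_{i,j}(\sigma_j/\sigma_i)(\Lambda-\sqrt{\Lambda^2-V})_{ij}$.

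\paragraph*{Main result 2.}---In the standard ensembles the margin need not be assumed.

\begin{theorem}[The law without a margin assumption]\label{thm:margin}
\textup{(a)} Let $X$ be flat, let $M=0$, and assume \textup{(A3)}. Suppose that for every $\eps>0$,
\begin{equation}\label{eq:lind}
\max_{i,j}\Big(N\,\EE[X_{ij}^2;|X_{ij}|>\eps]+N^2\,\EE[Y_{ij}^2;|Y_{ij}|>\eps]\Big)\to0 .
\end{equation}
Then the dynamics is stable with probability tending to one, and $\Phi=\Psi+o_{\PP}(N)$.

\textup{(b)} Fix $c>0$ and $0<g<1$. Let $\Lambda=\Id$, $W_{ii}=0$ and $W_{ij}=A_{ij}\xi_{ij}$ for $i\ne j$, with all variables independent and $A_{ij}\sim\mathrm{Bernoulli}(c/N)$. Let the $\xi_{ij}$ have a fixed centered law of variance $g^2/c$ that is atomless or concentrated on $(-1,1)$. Then $\liminf_N\PP(\rho(W)<1)>0$. Conditionally on $\rho(W)<1$, and also conditionally on $\Delta>0$, we have $\Phi/N\to\phi_*(g)$ in probability.
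\end{theorem}

Flatness and~\eqref{eq:lind} hold for $X_{ij}=\xi_{ij}/\sqrt N$ with iid pairs of fixed law, finite variances and $\EE\xi_{12}^2\xi_{21}^2<\infty$. This is the moment condition proposed for elliptic matrices in Ref.~\cite{BCG}; for independent entries it is just finite variance. They also hold for directed Erd\H{o}s--R\'enyi networks whose mean degree $c_N$ diverges arbitrarily slowly, with centered finite-variance weights of fixed law divided by $\sqrt{c_N}$.

\paragraph*{Main result 3.}---Call the network \emph{homogeneous} if $\Lambda=\Id$, $V_{ij}=g^2/N$ and $T_{ij}=\tau g^2/N$ for $i\ne j$, where $g>0$ and $|\tau|\le1$. This includes the elliptic ensemble~\cite{SCSS}, which violates~\eqref{eq:mw} when $\tau\ne0$.

\begin{theorem}[Two-parameter law and its threshold]\label{thm:ell}
Consider homogeneous networks satisfying \textup{(A1)} and \textup{(A2)}.

\textup{(a)} If $g(1+\tau)<1$, then \textup{(A3)} holds and $\Psi/N$ converges to
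\begin{equation}\label{eq:ell}
\phi(g,\tau)=\frac{(1-\tau)g^2}{\pi}\int_\RR\frac{\omega^2\,d\omega}{(|u|^2-g^2)(|u|^2-\tau g^2)},
\end{equation}
where $u$ is the solution of $u+\tau g^2/u=1+\ii\omega$ with $|u|>g$.

\textup{(b)} If $g(1+\tau)>1$ and $\tau<1$, then $\PP(\Delta>0,\ \Phi\le KN)\to0$ for every constant $K$.
\end{theorem}

At $\tau=0$, Eq.~\eqref{eq:ell} is $\phi_*(g)$. Its leading term at small $g$ is the value $(1-\tau)g^2/2$ found in Ref.~\cite{CGN}. For $\tau<0$ the law also covers couplings with $g(1-\tau)>1$. There the spectrum of the elliptic ensemble leaves the unit disk, and the walk expansion of Ref.~\cite{CGN} does not apply.

\paragraph*{Main result 4.}---Four natural strengthenings of these statements are false.

\begin{theorem}[Limits of the law]\label{thm:sharp}
Let $0<g<1$.

\textup{(a)} For the ensemble of Theorem~\ref{thm:margin}\textup{(b)} with Gaussian weights, $\EE[\Phi\mid\rho(W)<1]=\infty$ whenever $N\ge6$ and $N>c$.

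\textup{(b)} There are nilpotent matrices $W$ satisfying~\eqref{eq:mw} for which $\Phi/N\to\infty$, with $\Lambda=\Id$.

\textup{(c)} For every $a>0$, Theorem~\ref{thm:main} fails if $b_N=N^a$ is allowed in \textup{(A2)}.

\textup{(d)} Theorem~\ref{thm:main} fails if $\Delta\ge\delta$ is replaced by $\Delta>0$.
\end{theorem}

Parts (a) and (b) do not contradict Theorem~4 of Ref.~\cite{CGN}, which concerns truncated series. They show that its two limits cannot in general be exchanged. The divergence in (a) comes from rare samples with three nearly critical cycles in series. Typical contractive samples follow $\phi_*$ by Theorem~\ref{thm:margin}(b), which is consistent with the simulations reported there.

\paragraph{Discussion and outlook.}---For subcritical networks with a stability margin, the extensive part of the EPR depends only on the relaxation rates and the two covariance matrices $V$ and $T$. Sparsity, higher moments and weak mean couplings can affect whether a sample is stable, but they do not change this value.

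We have not obtained a convergence rate or treated the critical line $g(1+\tau)=1$. Our assumptions also bound the total weight of short cycles. This excludes lattices with cycles, band matrices of width $o(N)$, and sparse graphs in which a positive fraction of edges are reciprocated. Identity~\eqref{eq:id} remains exact in those cases, but $\|E\|_F$ grows with $N$, so a different estimate is needed.

\section*{End Matter}

\paragraph{Appendix A: Estimates for paths and lassos.}---Assume (A1)--(A3). Let $\Gamma\subset\Omega$ be the boundary of $\{\Re z<-3\kappa/4,\ |z|<2/\kappa\}$. If a matrix function $f$ is analytic on $\Omega$ and vanishes at infinity, Cauchy's formula gives, in any norm,
\begin{equation}\label{eq:cauchy}
\|f(z)\|\le\frac{C}{1+|z|}\oint_\Gamma\|f(z')\|\,|dz'|\qquad(\Re z\ge-\kappa/2).
\end{equation}
This applies to $G$ and $E$, which are polynomials in the $m_i$ without constant term.

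The weight of a path or lasso contains one centered factor for each of its undirected edges, and these factors are independent. Hence \emph{weights with different undirected edge sets are orthogonal in $L^2$}.

\begin{lemma}\label{lem:E}
On $\Gamma$ we have $\EE\|E\|_F^2\le C$. The part $E^{>L}$ of $E^\circ$ formed by lassos with more than $L$ steps satisfies $\EE\|E^{>L}\|_F^2\le C\theta^{L/2}$. If $X$ is flat, then $\EE\|E'\|_F^2\le C/N$.
\end{lemma}

\begin{proof}
A path from $j$ is determined by its undirected edge set, so distinct paths from $j$ are orthogonal. By~\eqref{eq:sub}, for every $i$ and $n\ge0$,
\begin{equation}\label{eq:row}
\sum_j\ \sum_{\gamma:j\to i,\ |\gamma|=n}\EE|w_z(\gamma)|^2\le(P^n|m|^2\one)_i\le C\theta^n .
\end{equation}
It follows that $\EE\|MG\|_F^2=\sum_{i,k}\EE M_{ik}^2\sum_j\EE|G_{kj}|^2\le C$.

For a path of length $n$ we have $|\sum_{k\in\gamma}T_{ik}m_k|^2\le C(n+1)\sum_kT_{ik}^2$. Thus $\EE\|E'\|_F^2\le C\|T\|_F^2\le C$ by (A1). In the flat case the same square is at most $C(n+1)^2/N^2$, which gives $\EE\|E'\|_F^2\le C/N$.

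For fixed $i,j$, the undirected edge set determines a lasso up to the orientation of its loop. So $\EE|E^\circ_{ij}|^2$ is at most twice the sum of the second moments of its terms. Summing over stems with~\eqref{eq:row} gives
\[
\EE\|E^\circ\|_F^2\le C\sum_i\Big(\sum_k|m_k|^2\EE Y_{ik}^2+|m_i|^{-2}\sum_{n\ge3}(P^n)_{ii}\Big)\le C,
\]
since $|m_i|^{-1}\le C$ on $\Gamma$ by~\eqref{eq:m}. A lasso with more than $L$ steps has a stem or a loop longer than $L/2$, and the same sum then yields the tail bound.
\end{proof}

Let $G\off$ be the off-diagonal part of $G$, and put $\Sigma(z)=\sum_{n\ge1}\one\T P^n|m|^2\one$. The entries of $P|m|^2\one$ are at most $C(1+|z|)^{-4}$, so
\begin{equation}\label{eq:dom}
\EE\|G\off\|_F^2\le\Sigma(z)\le CN(1+|z|)^{-4}.
\end{equation}

\begin{lemma}\label{lem:G}
Uniformly in $z\in\Omega$, we have $\EE\|G\|^2=o(N)$ and $\EE\big|\|G\off\|_F^2-\Sigma\big|=o(N)$.
\end{lemma}

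\begin{proof}
Fix $L$ and write $b=b_N$. The difference $\Sigma-\EE\|G\off\|_F^2$ is the contribution to $\Sigma$ of the walks that repeat a vertex. Those longer than $L$ give at most $CN\theta^L$. Cutting the others at a repeated vertex $i$ bounds their contribution by
\[
C\sum_{\substack{p+q+r\le L\\ q\ge1}}\sum_i(\one\T P^p)_i\,(P^q)_{ii}\,(P^r\one)_i\le C_Lb^L=o(N).
\]

Let $\hat X_{ij}$ be $X_{ij}1_{\{|X_{ij}|\le b\}}$ minus its mean. Then $|\hat X_{ij}|\le2b$, $\EE\hat X_{ij}^2\le V_{ij}$, and $\max_i\sum_j\EE(X_{ij}-\hat X_{ij})^2\to0$. Let $\hat G$ be the sum over paths of lengths $1,\dots,L$, with $\hat X$ in place of $X$ and the same $m$. Replacing one edge factor at a time, and using orthogonality and the row bounds, we get
\begin{equation}\label{eq:trunc}
\EE\|G\off-\hat G\|_F^2\le CN\theta^L+o(N).
\end{equation}

Expand $\EE\Tr(\hat G\hat G^*)^2$ and $\operatorname{Var}\|\hat G\|_F^2$ over quadruples of paths. In both sums, a term vanishes unless the undirected union of the four paths is connected and each of its edges is used at least twice. A surviving term is at most $C_Lb^{4L}\prod_{\{k,l\}}(V_{kl}+V_{lk})$, where the product runs over the edges of the union. There are boundedly many unlabeled configurations. In each, choose a spanning tree, bound the other edge factors by $C$, and sum over the vertex labels from the leaves inward. Each tree edge gives at most $C+b$, and the root gives $N$. Both sums are therefore at most $N^{1+o(1)}$.

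Hence $\EE\|\hat G\|^2$ and the standard deviation of $\|\hat G\|_F^2$ are at most $N^{1/2+o(1)}$. Combine this with~\eqref{eq:dom}, \eqref{eq:trunc} and the Cauchy--Schwarz inequality, and let $N\to\infty$ and then $L\to\infty$.
\end{proof}

\paragraph{Appendix B: From paths to the resolvent.}---For a square matrix $H$, put $d(H)=\det(\Id-H)e^{\Tr H}$. We use Carleman's inequalities~\cite{Carleman}
\begin{equation}\label{eq:carl}
|d(H)|\le e^{\|H\|_F^2/2},\qquad |d(H)|\,\|(\Id-H)^{-1}\|\le e^{(1+\|H\|_F^2)/2}.
\end{equation}
To verify them, note that the singular values $s_k$ of $\Id-H$ satisfy $\sum_k(s_k^2-1)=\|H\|_F^2-2\Re\Tr H$. For the first, multiply the bounds $s_k\le e^{(s_k^2-1)/2}$. For the second, use $1\le e^{s_k^2/2}$ instead for the smallest one.

If $|1-\lambda|\ge\eps$, then $|(1-\lambda)e^\lambda|\ge e^{-C_\eps|\lambda|^2}$, and for $|\lambda|\le1/2$ the constant can be taken to be $1$. The eigenvalues of $H$ satisfy $\sum|\lambda_k|^2\le\|H\|_F^2$. Consequently
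\begin{equation}\label{eq:res}
\|H\|_F\le K,\quad \operatorname{dist}(1,\operatorname{spec}H)\ge\eps\quad\Longrightarrow\quad\|(\Id-H)^{-1}\|\le C(K,\eps).
\end{equation}

This proves the criterion for flat $X$ stated after (A3). In that case $\|P\|_F\le C$. If $\sup\rho(P)<\theta<1$, apply~\eqref{eq:res} to $P/\lambda$ with $|\lambda|=\theta$; Cauchy's formula gives $\|P^n\|\le C\theta^n$. Each row of $P$ has Euclidean norm at most $C/\sqrt N$, so $(P^n\one)_i\le C\|P^{n-1}\|$. Finally, $\Tr P=0$ and $\Tr P^n\le\|P\|_F^2\|P^{n-2}\|$ for $n\ge2$.

The next lemma is deterministic, and its constant does not depend on the dimension.

\begin{lemma}\label{lem:det}
Let $\Delta\ge2\delta>0$. Let $G$ and $E$ be analytic near $\{\Re z\ge-\delta\}$ and satisfy there $(z+B)G=\Id-E$, $\|E\|_F\le K/(1+|z|)$ and $\|G\|\le\eta/(1+|z|)$. Then
\[
\|R(\ii\omega)-G(\ii\omega)\|_F\le\frac{C(K,\delta)\,\eta}{1+\omega^2}\qquad(\omega\in\RR).
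\]
\end{lemma}

\begin{proof}
Because of the margin, $F=(1+z)^2(R-G)=(1+z)^2RE$ is analytic and bounded on $\{\Re z\ge-\delta\}$. By~\eqref{eq:carl}, the superharmonic function $h=K^2/2-\log|d(E)|$ is nonnegative. Where $d(E)\ne0$ we have $R=G(\Id-E)^{-1}$, so~\eqref{eq:carl} also gives
\[
\log\|F\|_F\le\log(K\eta)+\tfrac12+h .
\]
Let $\nu_z$ be the Poisson measure of the point $z$ on the line $\Re z=-\delta$. The explicit Poisson kernel shows that $\nu_{\ii\omega}\le(1+2K/\delta)\,\nu_{\ii\omega+2K}$. Since $\log\|F\|_F$ is subharmonic and bounded above, while $h$ is superharmonic and nonnegative,
\[
\log\|F(\ii\omega)\|_F\le\log(K\eta)+\tfrac12+\int h\,d\nu_{\ii\omega}
\le\log(K\eta)+\tfrac12+(1+2K/\delta)\,h(\ii\omega+2K).
\]
At $\ii\omega+2K$ we have $\|E\|_F\le1/2$. Hence $|d(E)|\ge e^{-1/4}$ there, and $h(\ii\omega+2K)\le K^2/2+1/4$.
\end{proof}

\paragraph{Appendix C: Proof of Theorem~\ref{thm:main}.}---It suffices to work on the event $\Delta\ge2\delta$ with $\delta\le\kappa/2$. By~\eqref{eq:cauchy} and Lemmas~\ref{lem:E} and~\ref{lem:G}, Lemma~\ref{lem:det} applies with $\eta=o_{\PP}(\sqrt N)$ and any fixed $K$, outside an event of probability at most $C/K$. Since $K$ is arbitrary, on $\{\Delta\ge2\delta\}$ we have
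\begin{equation}\label{eq:RG}
\int_\RR(1+\omega^2)\|R(\ii\omega)-G(\ii\omega)\|_F^2\,d\omega=o_{\PP}(N).
\end{equation}
Lemma~\ref{lem:G}, the bound~\eqref{eq:dom} and dominated convergence give
\begin{equation}\label{eq:GS}
\EE\int_\RR(1+\omega^2)\,\big|\|G\off(\ii\omega)\|_F^2-\Sigma(\ii\omega)\big|\,d\omega=o(N).
\end{equation}
By~\eqref{eq:m}, $1-zm_i=m_i(\mu_i-\sum_kT_{ik}m_k)$ is bounded by $C/(1+|z|)$. So $\int\|\Id-\ii\omega G\|_F^2\,d\omega$ has mean $O(N)$. Also $|\Tr M|\le\sqrt N\|M\|_F=o_{\PP}(N)$. The triangle inequality in $L^2(d\omega)$ now turns~\eqref{eq:freq} into
\[
\Phi+\Tr\Lambda=\frac1\pi\int_\RR\Big[\sum_i|1-\ii\omega m_i|^2+\omega^2\Sigma\Big]d\omega+o_{\PP}(N).
\]
Since $\sum_i|m_i|^2+\Sigma=\one\T(|m|^{-2}-V)^{-1}\one$, the integrand equals
\[
2\sum_i(1+\omega\Im m_i)-\Big[N-\omega^2\one\T(|m|^{-2}-V)^{-1}\one\Big].
\]
The function $1-zm_i=\mu_i/z+O(z^{-2})$ is analytic in the right half-plane. Closing the contour there and taking real parts gives the sum rule
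\begin{equation}\label{eq:sum}
\frac1\pi\int_\RR\big(1+\omega\Im m_i(\ii\omega)\big)\,d\omega=\mu_i .
\end{equation}
This shows that the integral in~\eqref{eq:Psi} converges and proves~\eqref{eq:main}.

If $T=0$, then $|m(\ii\omega)|^{-2}-V=D+\omega^2$ with $D=\Lambda^2-V$. This matrix is invertible for all real $\omega$ by~\eqref{eq:sub}, so $D$ has no eigenvalue in $(-\infty,0]$. The bracket in~\eqref{eq:Psi} equals $\one\T D(D+\omega^2)^{-1}\one$, and $\pi^{-1}\int_\RR D(D+\omega^2)^{-1}d\omega=\sqrt D$. This gives~\eqref{eq:sqrt}.\qed

\paragraph{Appendix D: Proof of Theorem~\ref{thm:margin}.}---In both parts (A1)--(A3) hold, so it remains to control $\Delta$. The spectral facts needed are of a familiar kind: absence of outliers for dense matrices~\cite{BCG,HL,OR}, and the role of short cycles for sparse ones~\cite{Coste}. We derive the versions we need from~\eqref{eq:id}.

\emph{Part (a).} We claim that $\sup_{z\in\Gamma}\EE\|E(z)\|\to0$. By~\eqref{eq:cauchy} and~\eqref{eq:id}, the matrix $z+B$ is then invertible for all $\Re z\ge-\kappa/2$ with probability tending to one. Thus $\Delta>\kappa/2$, and Theorem~\ref{thm:main} applies.

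By Lemma~\ref{lem:E}, it suffices to prove the claim for $E^{\le L}:=E^\circ-E^{>L}$ with $L$ fixed. Truncate each $X_{ij}$ and each $Y_{ij}$ separately at a level $\eps\le1/2$, and recenter them. Let $\hat E$ be the resulting version of $E^{\le L}$. A lasso with $v$ vertices has second moment $O(N^{-v})$, and by~\eqref{eq:lind} its change under truncation has second moment $o(N^{-v})$. Orthogonality gives $\EE\|E^{\le L}-\hat E\|_F^2\to0$.

Expand $\EE\Tr(\hat E\hat E^*)^2$ over quadruples of lassos. Their undirected union is connected, with $v$ vertices and $e$ edges, say. In a nonzero term each edge carries $k\ge2$ factors. If $y$ of them are truncated $Y$'s, the Cauchy--Schwarz inequality bounds the expectation on that edge by $C(2\eps)^{k-2}N^{-1-\min(y,2)/2}$. One unlabeled configuration therefore contributes at most
\[
C_L\,N^{v-e}\prod_{\rm edges}(2\eps)^{k-2}N^{-\min(y,2)/2}.
\]
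There are three cases.
\begin{itemize}
\item If $e>v$, the contribution is $O(1/N)$.
\item If $e=v$, any $Y$ factor gives $O(N^{-1/2})$. If there is none, all four lassos traverse the unique cycle. Then $k=4$ on that cycle, which gives $O(\eps^2)$.
\item If $e=v-1$, each of the four lassos has a $Y$ factor. If all four lie on one edge, we get $O(\eps^2)$. Otherwise $\sum\min(y,2)\ge3$, and we get $O(N^{-1/2})$.
\end{itemize}
Hence $\EE\|\hat E\|^4\le C_L(\eps^2+N^{-1/2})$. Letting $N\to\infty$ and then $\eps\to0$ proves the claim.

\emph{Part (b).} Here $E=E^\circ$ and $m_i=1/\lambda$, where $\lambda=1+z$. Fix $r\in(g,1)$. For a simple directed cycle $\gamma$ of the graph, let $w(\gamma)$ be the product of its edge weights. We first show that for each $\eps\in(0,1)$, with probability tending to one,
\begin{equation}\label{eq:cyc}
\text{each }\lambda\in\operatorname{spec}W\text{ with }|\lambda|\ge r\text{ satisfies }|w(\gamma)\lambda^{-|\gamma|}-1|\le\eps\text{ for some cycle }\gamma .
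\end{equation}

The proof of Lemma~\ref{lem:E} applies on the circle $|\lambda|=(g+r)/2$. By Cauchy's formula, $\sup_{|\lambda|\ge r}\|E\|_F$ has bounded mean, and the mean of $\sup_{|\lambda|\ge r}\|E^{>L}\|_F$ tends to zero as $L\to\infty$, uniformly in $N$.

For fixed $L$, a first-moment count shows that, with probability $1-O(1/N)$, no subgraph with at most $2L$ directed edges has more edges than vertices. Assume this, and let $Z$ be the set of vertices on cycles of length at most $L$. Each vertex of $Z$ lies on exactly one such cycle, and the rows of $E^{\le L}$ outside $Z$ vanish. Moreover, no lasso with at most $L$ steps and a stem of positive length starts in $Z$. Its union with the cycle through its starting point would have all in-degrees at least one and some in-degree at least two. So the $Z\times Z$ block of $E^{\le L}$ is diagonal, and every nonzero eigenvalue of $E^{\le L}$ has the form $w(\gamma)\lambda^{-|\gamma|}$.

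Suppose none of these numbers is within $\eps$ of $1$, and that $\|E\|_F\le K$ and $\|E^{>L}\|_F\le1$. Then~\eqref{eq:res} gives $\|(\Id-E^{\le L})^{-1}\|\le C(K+1,\eps)$, a bound independent of $L$. If also $\|E^{>L}\|_F<1/C(K+1,\eps)$, then $\Id-E$ is invertible, and $\lambda\notin\operatorname{spec}W$ by~\eqref{eq:id}. Choosing first $K$, then $L$, then $N$ large proves~\eqref{eq:cyc}.

Take $\eps=1/2$ in~\eqref{eq:cyc}. Up to an event of vanishing probability, $\rho(W)<1$ holds if every cycle has $|w(\gamma)|<1/2$. There are at most $N^k/k$ possible cycles of length $k$, and each violates this bound with probability $p_\gamma\le4(g^2/N)^k$. The events $\{|w(\gamma)|<1/2\}$ are decreasing in the independent variables $|W_{ij}|$, so they are positively correlated by Harris's inequality~\cite{Harris}. Hence
\[
\PP(\rho(W)<1)\ge\prod_\gamma(1-p_\gamma)-o(1)\ge e^{-2\sum_\gamma p_\gamma}-o(1)\ge(1-g^2)^8-o(1).
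\]

Next let $\delta\le\min(1-r,1/2)$ and take $\eps=\delta$ in~\eqref{eq:cyc}. If $0<\Delta<\delta$, then for some $k$ there is a $k$-cycle whose weight lies in
\[
I_k(\delta)=\{w\in\RR:\ |w\lambda^{-k}-1|\le\delta\text{ for some }\lambda\text{ with }|\Re\lambda-1|\le\delta\}.
\]
With independent weights $\xi_1,\xi_2,\dots$, it follows that
\[
\limsup_N\PP(0<\Delta<\delta)\le\sum_{k\ge2}c^k\,\PP\big(\xi_1\cdots\xi_k\in I_k(\delta)\big).
\]
On $I_k(\delta)$ we have $|w|\ge r^k/2$, so the $k$th term is at most $4(g/r)^{2k}$ by Chebyshev's inequality. As $\delta\downarrow0$, the set $I_k(\delta)$ decreases to $\{\lambda^k:\Re\lambda=1\}\cap\RR$. This set is finite and disjoint from $(-1,1)$, so it has probability zero under either hypothesis on the weights. By dominated convergence, $\lim_{\delta\to0}\limsup_N\PP(0<\Delta<\delta)=0$.

The rows of $V$ sum to $g^2(1-1/N)$, so $\Psi/N\to\phi_*(g)$. Theorem~\ref{thm:main} now gives $\PP(\Delta>0,\ |\Phi/N-\phi_*(g)|>\eps)\to0$ for every $\eps>0$. Both conditioning events are contained in $\{\Delta>0\}$ and have probability bounded below, which completes the proof.\qed

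\paragraph{Appendix E: Proof of Theorem~\ref{thm:ell}.}---Let $g_N^2=g^2(1-1/N)$. The map $u\mapsto u+\tau g_N^2/u$ sends $\{|u|>g_N\}$ conformally onto the exterior of the ellipse with real semiaxis $g_N(1+\tau)$ and imaginary semiaxis $g_N(1-\tau)$. For $1+z$ in that exterior, let $u$ be its preimage. Then $m_i=1/u$ solves~\eqref{eq:m}, and the rows of $P$ sum to $g_N^2/|u|^2$.

\emph{Part (a).} For small $\kappa$, the set $1+\Omega$ stays a fixed distance outside the ellipse. So $\sup g_N/|u|<1$ and $|u|\ge(1+|z|)/C$. As $P$ has equal off-diagonal entries, (A3) follows. At $z=\ii\omega$, the imaginary part of the equation for $u$ gives $\Im m_i=-\omega/(|u|^2-\tau g_N^2)$. Substituting~\eqref{eq:sum} for $\Tr\Lambda$ in~\eqref{eq:Psi}, we obtain
\[
\frac\Psi N=\frac1\pi\int_\RR\omega^2\Big[\frac1{|u|^2-g_N^2}-\frac1{|u|^2-\tau g_N^2}\Big]d\omega=\phi(g_N,\tau).
\]
This tends to $\phi(g,\tau)$ by dominated convergence.

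\emph{Part (b).} Let $s>s_0:=g(1+\tau)-1>0$ and suppose $\Delta>0$. Insert the factor $e^{-2st}\le1$ in~\eqref{eq:freq}, apply Plancherel's theorem, and keep only the off-diagonal entries of $BR(z)=\Id-zR(z)$. This gives
\[
\Phi+\Tr B\ge\frac{s_0^2}{\pi}\int_\RR\|R\off(s+\ii\omega)\|_F^2\,d\omega .
\]
The network with $\Lambda=(1+s)\Id$ satisfies (A3) by the argument of part~(a), and its margin is at least $s$. By~\eqref{eq:RG} and~\eqref{eq:GS}, the last integral equals $NJ(s)+o_{\PP}(N)$, where
\[
J(s)=\int_\RR\frac{g^2\,d\omega}{|u|^2(|u|^2-g^2)},\qquad u+\frac{\tau g^2}u=1+s+\ii\omega .
\]
At $s=s_0$ and $\omega=0$ we have $u=g$, where the map $u\mapsto u+\tau g^2/u$ has derivative $1-\tau\ne0$. Thus $|u|^2-g^2=O(|\omega|)$ at $s=s_0$, and Fatou's lemma gives $J(s)\to\infty$ as $s\downarrow s_0$. Since $\Tr B=N+o_{\PP}(N)$, choosing $s$ close to $s_0$ proves the claim.\qed

\paragraph{Appendix F: Proof of Theorem~\ref{thm:sharp}.}---\emph{Part (a).} For $\eps=2^{-n}$ with $n\ge2$, consider the following event. The edges of the graph are exactly
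\[
1\rightleftarrows2\to3\rightleftarrows4\to5\rightleftarrows6,
\]
the five weights $W_{i+1,i}$ lie in $[1,2]$, and the three cycle weights $p_1,p_2,p_3$ lie in $(1-2\eps,1-\eps]$. These events are disjoint. Each has probability at least $c'\eps^3$, where $c'>0$ depends on $N,c,g$ but not on $\eps$. On each, the nonzero eigenvalues of $W$ are $\pm\sqrt{p_l}$, so $\rho(W)<1$. For $|\omega|\le\eps$,
\[
|R_{61}(\ii\omega)|=\frac{\prod_{i=1}^5W_{i+1,i}}{\prod_{l=1}^3|(1+\ii\omega)^2-p_l|}\ge(5\eps)^{-3}.
\]
By~\eqref{eq:freq}, $\Phi+N\ge\frac{2}{3\pi}5^{-6}\eps^{-3}$. Each of the infinitely many events thus contributes at least a fixed positive amount to $\EE[\Phi+N;\rho(W)<1]$.

For (b) and (c) we use a consequence of Theorem~2 of Ref.~\cite{CGN}. If $\Lambda=\Id$ and the graph is an oriented forest, there are no closed walks and walks with common endpoints coincide, so
\begin{equation}\label{eq:forest}
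\Phi=\frac12\sum_{n\ge1}\alpha_n\|W^n\|_F^2 .
\end{equation}

\emph{Part (b).} Let $k=\lceil\sqrt N\rceil$. Take the disjoint union of a directed chain on $N-k$ nodes with weights $g$ and one on $k$ nodes with weights $2$. Condition~\eqref{eq:mw} holds because $k=o(N)$. However, $\Phi\ge\frac12\alpha_{k-1}4^{k-1}$, which grows exponentially in $\sqrt N$.

\emph{Part (c).} Take the directed Erd\H{o}s--R\'enyi network with mean degree $c=N^{-a}$ and symmetric weights $\pm g/\sqrt c$. It satisfies (A1), (A3), and (A2) with $b_N=N^a$, and $\Psi/N\to\phi_*(g)$. The expected number of cycles, ignoring directions, is at most $\sum_{k\ge2}(2c)^k\to0$. The expected number of paths of length $n$ is at most $Nc^n$. So the event $\mathcal F$ that the graph is an oriented forest with no path longer than $1/a$ has probability tending to one. On $\mathcal F$ we have $\Delta=1$, and~\eqref{eq:forest} gives
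\[
N^{-1}\EE[\Phi;\mathcal F]\le\frac12\sum_{n\le1/a}\alpha_ng^{2n}<\phi_*(g).
\]
Since $\Phi\ge0$, this rules out~\eqref{eq:main}.

\emph{Part (d).} Let $\Lambda=\Id$ and $X=0$, so that $\Psi=0$. Let the only nonzero entries of $M$ be $M_{11}=M_{22}=1-N^{-2}$ and $M_{12}=-M_{21}=1$. Then $\Delta=N^{-2}>0$, the covariance of this block is $N^2\Id$, and $\Phi=2N^2$.\qed

\end{document}
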